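\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\hf}{\hat f}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\mathrm d}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cS}{\mathcal S}
\def\<{\langle}
\def\>{\rangle}

\title{Two-layer neural networks after the kernel limit:\\ sharp time scales at all orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A two-layer network whose output is multiplied by a large factor $\alpha$ starts its training as a kernel method. We determine what happens afterwards, for Gaussian single-index targets in high dimension, with both layers trained simultaneously. The kernel phase fits only the affine part of the target. We prove that the quadratic part is then fitted at a time of order $\alpha\log\alpha$, and the component of degree $k\ge3$ at a time of order $\alpha^{2-1/(k-1)}$. The risk drops abruptly at these times and is asymptotically constant in between. If a Hermite coefficient of the target vanishes, the sequence stops there, and nothing more is learned before times of order $\alpha^2$.

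The results hold up to any prescribed degree, for a dense family of finitely supported initializations of the output weights. This family does not depend on the target, the activation, the dimension or $\alpha$. They apply to one-pass stochastic gradient descent with ${\rm poly}(\alpha)$ neurons and ${\rm poly}(\alpha)\,d$ samples. In particular, a network in which every neuron barely moves can learn a generic single-index function to any fixed accuracy, with dimension-free width and $O(d)$ samples.
\end{abstract}

\tableofcontents

\section{Introduction}

Wide neural networks have two standard descriptions. In the kernel description, the weights stay near their initial values and the network is linearized. In the mean field description, the distribution of the weights follows a nonlinear equation. The two can be compared within a single model,
\begin{align}
\hf_{\alpha,N}(x;\theta)=\frac{\alpha}{N}\sum_{n=1}^N\sigma_\star(x;\theta_n),\qquad \sigma_\star(x;\theta_n)=a_n\sigma(\<w_n,x\>),
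\end{align}
where $x\in\R^d$, $\theta_n=(a_n,w_n)\in\R^{d+1}$, and $\alpha$ is a scale parameter. Given i.i.d.\ samples $(y_l,x_l)$, one-pass stochastic gradient descent for the square loss reads
\begin{align}\label{eq:SGD}\tag{SGD}
\theta_n^{l+1}=\theta_n^l+\frac{\eps}{\alpha}\big(y_l-\hf_{\alpha,N}(x_l;\theta^l)\big)\nabla_\theta\sigma_\star(x_l;\theta^l_n).
\end{align}
We measure time by $t=l\eps$. In these units the initial tangent kernel does not depend on $\alpha$.

Mei, Misiakiewicz and Montanari \cite{MMM19} proved two facts about this model. First, on bounded time intervals, the mean field description is accurate for a number of neurons independent of $d$. Second, for fixed $t$ and $\alpha\to\infty$, the mean field dynamics converges to a linear kernel dynamics. They proposed to view the two descriptions as successive phases of one trajectory, with the kernel phase coming first.

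Their theorems do not say when the kernel phase ends or what follows it. In high dimension this is the main part of the problem. With $O(d)$ isotropic samples, a rotation invariant kernel method fits only an affine function \cite{GMMM21}. Any advantage of the network must therefore appear on time scales that diverge with $\alpha$.

We describe these time scales for single-index targets, $\E[y|x]=\varphi(\<v,x\>)$ with $x\sim{\sf N}(0,I_d)$ and $v$ an unknown unit vector. Our contributions are as follows.
\begin{description}
\item[Time scales at all orders.] The Hermite components of $\varphi$ are learned one at a time. Degree $k$ is learned at a time of exact order $T_k$, where
\begin{align}
T_1=1,\qquad T_2=\alpha\log\alpha,\qquad T_k=\alpha^{2-1/(k-1)}\quad(k\ge3).
\end{align}
The kernel limit is the first term of this sequence. Each later transition takes a time $o(T_k)$.
\item[Where the sequence stops.] On time scales $o(\alpha^2)$, the network learns the components up to the first vanishing Hermite coefficient of $\varphi$, and no others.
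\item[Learning without moving.] Up to and including stage $k$, each neuron moves by $O(\alpha^{-1/k})$. The tangent kernel is thus asymptotically constant in operator norm, although the network outperforms kernel methods.
\item[Finite width and finite step size.] The same description holds for \eqref{eq:SGD} once $N$ and $1/(\eps d)$ exceed a power of $\alpha$ and $d$ is large. The general bounds of \cite{MMM19} would require exponentials of such powers.
\end{description}
Our main restriction concerns the law of the initial output weights. It must be finitely supported and have a few atoms at well separated small scales. These atoms may carry arbitrarily little mass. We do not treat continuous laws.

Section \ref{sec:related} discusses earlier work, and Section \ref{sec:main} states the results. Section \ref{sec:orth} explains the mechanism, which is a flow driven by orthogonal polynomials. All proofs are in the appendices.

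\section{Related work}\label{sec:related}

The mean field description was developed in \cite{MMN18,CB18,RV18,SS20}, and the kernel description in \cite{JGH18}. The scale parameter $\alpha$ comes from \cite{COB19}. The bound of \cite[Theorem 4]{MMM19} justifies linearization for $t\ll\alpha^{1/2}d^{-3/4}$. Boix-Adser\`a and Littwin \cite{BL23} extended this to $t\ll\alpha$, which is optimal over general models. We study times from $\alpha$ to $\alpha^2$.

Higher order expansions around the initialization appear in \cite{BL20,HY20,NBL22}. The learning guarantees of \cite{BL20,NBL22} use randomization or regularization to activate the higher order terms. A late transition from lazy to rich training was proposed as an explanation of grokking in \cite{KBGP24}, and was proved under weight decay in \cite{LJL24}. Here the algorithm is unmodified, and the terms of all orders become active in turn.

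Most guarantees for single-index models with an unknown link train the layers in separate phases, see e.g.\ \cite{BES22,BBSS22}. The positive results on staircase functions in \cite{ABM22} do the same. Mahankali et al.\ \cite{MZD23} analyze projected gradient flow for even quartic polynomials, with a fixed second layer. The reduction to a dimension-free dynamics that we use is known from \cite{ABM22,ASKL23,BMZ23}.

The closest work is by Berthier, Montanari and Zhou \cite{BMZ23}. They consider single-index targets in a different singular limit, where the second layer is much faster than the first. Using matched asymptotic expansions, they predict that the Hermite components are learned in order of degree, on separated time scales. Gerbelot and Mourrat \cite{GM26} proved this prediction for the constant and linear components, and analyzed the onset of the quadratic one. We prove a statement of this type for all degrees, in the limit $\alpha\to\infty$ with equal learning rates. Our time scales are different, and we do not settle the conjecture in their limit.

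To pass to finite width, we split the linearized error dynamics into a one-neuron Hessian and a positive semidefinite interaction. We take this idea from \cite{GWB25,GB26}, see also \cite{WY26}. The bound of \cite{GB26} is exponential in the time integral of the residual norm, which here grows polynomially in $\alpha$. We show that the integral of the one-neuron Hessian is only $O(\log\alpha)$.

\section{The hierarchy of time scales}\label{sec:main}

\subsection{General results}

Let $Z\sim{\sf N}(0,1)$, and let $L^2$ be the corresponding space of functions on $\R$, with orthonormal Hermite basis $(h_j)_{j\ge0}$. We write $g_j=\<g,h_j\>$, and denote by $P_{\le k}$ and $P_{>k}$ the projections onto degrees $\le k$ and $>k$. Fix an arbitrary integer $K\ge2$. Our assumptions are the following.
\begin{itemize}
\item[A1.] The activation $\sigma$ is $C^3$ and is bounded together with its first three derivatives. Its coefficients $\sigma_0,\dots,\sigma_K$ are nonzero.
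\item[A2.] We have $x\sim{\sf N}(0,I_d)$ and $\E[y|x]=\varphi(\<v,x\>)$, with $\|v\|=1$ and $\varphi_1\ne0$. The labels are bounded by a constant.
\item[A3.] The initial weights are independent, with $w_n^0\sim{\sf N}(0,I_d/d)$ and $a_n^0\sim\nu=\sum_{i\in I}p_i\delta_{b_i}$. Here $I$ is finite, $p_i>0$, and $b$ is \emph{centered}: $\sum_ip_ib_i=0$.
\item[A4.] The vector $b$ is $K$-admissible, in the sense of Definition \ref{def:adm} below.
\end{itemize}
Admissibility involves only $p$, $b$ and $K$. It can always be achieved by a small perturbation.

\begin{proposition}\label{prop:adm}
Let $I_1\subset\dots\subset I_K=I$, with $|I_1|\ge2$ and $|I_k\setminus I_{k-1}|=2$. Let $p$ be any positive probability vector on $I$, and let $b^*$ be any centered vector supported on $I_1$. Within the space of centered vectors, every neighborhood of $b^*$ contains a nonempty open set of $K$-admissible vectors.
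\end{proposition}

In the construction, the two entries in $I_k\setminus I_{k-1}$ have opposite signs, and each pair is small compared with the previous ones. Since $p$ and $b^*$ are arbitrary, admissible laws are dense, in the Wasserstein distance $W_2$, among centered laws of finite variance.

For large $d$, a neuron is described by its output weight $a$, its overlap $u=\<v,w\>$, and the norm $\omega$ of the part of $w$ orthogonal to $v$. Neurons with the same initial output weight move together. For $\theta=(a,u,\omega)$, define $F(\theta)\in L^2$ by
\[
F(\theta)(z)=a\,\E\,\sigma(uz+\omega Z).
\]
The \emph{dimension-free dynamics} is the following system, indexed by $i\in I$:
\begin{align}\label{eq:DF}\tag{DF}
\frac{\de\theta_i}{\de t}=\frac1\alpha\<\varphi-\hf_t,\nabla F(\theta_i)\>,\qquad \hf_t=\alpha\sum_{i\in I}p_iF(\theta_i(t)),\qquad\theta_i(0)=(b_i,0,1).
\end{align}
Its excess risk is $R(t)=\|\varphi-\hf_t\|^2$. The components of $\nabla F(\theta_i(0))$ span only $h_0$ and $h_1$. Hence the linearization of \eqref{eq:DF} converges to $P_{\le1}\varphi$ and learns nothing else.

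Let $\ell$ be the largest $k\le K$ such that $\varphi_1,\dots,\varphi_k$ are all nonzero. Set
\[
T_k^+=T_{k+1}\ \text{ if }\varphi_{k+1}\ne0,\qquad T_k^+=\alpha^2\ \text{ if }\varphi_{k+1}=0.
\]
All limits are taken as $\alpha\to\infty$ with $\sigma,\varphi,\nu$ fixed, and $A\ll B$ means $A/B\to0$.

\begin{theorem}\label{thm:main}
Under {\rm A1--A4}, the solution of \eqref{eq:DF} has the following properties.
\begin{itemize}
\item[(A)] For $1\le k\le\ell$ and any times $t=t_\alpha$ with $T_k\ll t\ll T_k^+$,
\[
\|\hf_t-P_{\le k}\varphi\|\to0 .
\]
\item[(B)] For $2\le k\le\ell$ and $\eta\in(0,1/2)$, there is a constant $C$ such that, for large $\alpha$, the times at which
\[
\eta\,\varphi_k^2\le R(t)-\|P_{>k}\varphi\|^2\le(1-\eta)\,\varphi_k^2
\]
form an interval contained in $[T_k/C,\,CT_k]$, of length at most $C\alpha^{2-2/k}$.
\item[(C)] If $t_\alpha\ll T_\ell^+$, then $\sup_{t\le t_\alpha}\max_i\|\theta_i(t)-\theta_i(0)\|=O(\alpha^{-1/\ell})$.
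\end{itemize}
\end{theorem}

The next theorem transfers this description to the algorithm.

\begin{theorem}\label{thm:sgd}
Under {\rm A1--A4}, there is a constant $C_0$ with the following property. Let $t_\alpha\ll T_\ell^+$, and let $N,d,\eps$ depend on $\alpha$ in any way such that
\[
N\ge\alpha^{C_0},\qquad d\ge\alpha^{C_0}\log N,\qquad\eps\le\frac{1}{\alpha^{C_0}d}.
\]
Then, with probability tending to one, the iterates of \eqref{eq:SGD} satisfy, for all $l\le t_\alpha/\eps$,
\[
\E_x\Big[\big(\hf_{\alpha,N}(x;\theta^l)-\hf_{l\eps}(\<v,x\>)\big)^2\Big]\le\alpha^{-2},\qquad\max_{n\le N}\|\theta_n^l-\theta_n^0\|=O(\alpha^{-1/\ell}).
\]
\end{theorem}

\begin{remark}
Suppose that no Hermite coefficient of $\sigma$ or $\varphi$ vanishes, and fix $\eta>0$. Choose $K$ with $\|P_{>K}\varphi\|^2\le\eta/2$, then an admissible law, then a large $\alpha$. Take $N=\lceil\alpha^{C_0}\rceil$ and $\eps=1/(\alpha^{C_0}d)$. For all large $d$, with probability at least $1-\eta$, SGD reaches excess risk $\eta$ within $\alpha^{C_0+2}d$ samples. The width does not depend on $d$, and no neuron moves by more than $\eta$.
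\end{remark}

\begin{remark}
The tangent kernel is a Lipschitz function of the weights, so it changes by $O(\alpha^{-1/\ell})$ in operator norm. Small displacements and a nearly constant kernel therefore do not imply that a network generalizes like a kernel method. The eigenvalues responsible for degrees $k\ge2$ are small, and they are created by training.
\end{remark}

\subsection{Example: a sinusoidal target}

The nonvanishing conditions are generic. Let $g$ be bounded, continuous and nonconstant. The $j$-th Hermite coefficient of $g(\cdot+c)$ is proportional to the $j$-th derivative of $c\mapsto\E g(Z+c)$. This function is analytic, bounded and nonconstant, so none of its derivatives vanishes identically. In particular, $\sigma=\tanh(\cdot+c)$ satisfies A1 for every $K$, for all but countably many $c$.

Take such an activation, $K\ge4$, and $\varphi(z)=\sin z+\cos z$, so that $\varphi_j^2=e^{-1}/j!$. Theorem \ref{thm:main} gives the learning curve on a logarithmic time axis:
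\[
\begin{array}{c|cccc}
\gamma&(0,1)&(1,3/2)&(3/2,5/3)&(5/3,7/4)\\ \hline
\text{degrees learned}&\le1&\le2&\le3&\le4\\
\lim_{\alpha\to\infty}R(\alpha^\gamma)\approx&0.264&0.080&0.019&0.004
\end{array}
\]
The kernel limit accounts for the first column only. For $\varphi(z)=\sin z$ we have $\varphi_2=0$, and the predictor remains linear for all $1\ll t\ll\alpha^2$.

\section{Connection with orthogonal polynomials}\label{sec:orth}

\subsection{The shape flow}

We begin with an informal explanation. For $U\in\R^I$ and a polynomial $\pi$, define
\[
m_j(U)=\sum_ip_ib_iU_i^j,\qquad\|\pi\|_U^2=\sum_ip_ib_i^2\,\pi(U_i)^2 .
\]
Note that $m_0=0$. While the overlaps are small, the $j$-th Hermite coefficient of the predictor is about $\alpha\sigma_jm_j(u)$. Fitting degree $k-1$ therefore requires overlaps of size $\delta\asymp\alpha^{-1/(k-1)}$. The residual of degree $k$ moves them at speed $\delta^{k-1}/\alpha$. Their size can change by a constant factor in time $\alpha\delta^{2-k}$, which is $T_k$ for $k\ge3$.

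The velocity of $u_i$ is $b_i$ times a polynomial of degree $k-1$ in $u_i$. The lower coefficients of this polynomial adjust so as to preserve the components already fitted. After rescaling space and time, we obtain the \emph{shape flow of order $k$}:
\begin{align}\label{eq:SF}\tag{SF}
\frac{\de U_i}{\de\tau}=b_i\,\pi_U(U_i).
\end{align}
Here $\pi_U$ is the monic orthogonal polynomial of degree $k-1$ for the measure $\sum_ip_ib_i^2\delta_{U_i}$. The initial condition lies in a compact set of the form
\[
\cS_k(L)=\big\{U:\ |U_i|\le L|b_i|\ \text{for all }i,\quad m_j(U)=0\ \text{for }j\le k-2,\quad|m_{k-1}(U)|=1\big\}.
\]
To fit degree $k$, the overlaps must grow from $\alpha^{-1/(k-1)}$ to $\alpha^{-1/k}$. This happens if \eqref{eq:SF} escapes to infinity with $m_k(U)\asymp\|U\|_\infty^k$. For $k\ge3$ such an escape takes finite time. For $k=2$ it is exponential, which explains the logarithm in $T_2$.

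\subsection{Admissible initializations}

Escape is not automatic, because \eqref{eq:SF} also has solutions that translate rigidly. For two atoms $b=\pm1$ and $k=2$, every solution does so.

A slow atom removes this obstruction. The zeros of an orthogonal polynomial lie inside the convex hull of the support of its measure. A slow atom that is left behind by a translating configuration is therefore outside all the zeros. For one of the two signs of $b_i$, it is then pushed away from the other atoms forever. We use one pair of slow atoms for each degree.

The next definition records the estimates that this argument provides. Let $p_*=\min_ip_i$, and let $|\pi|$ be the sum of the absolute values of the coefficients of $\pi$.

\begin{definition}\label{def:adm}
A centered vector $b$ with nonzero entries is \emph{$K$-admissible} if there are constants $L_1\ge1/\sum_ip_ib_i^2$ and, for $2\le k\le K$,
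\[
\kappa_k,\zeta_k\in(0,1),\qquad\Lambda_k>\frac{3}{\kappa_k\sqrt{p_*}},\qquad L_k=\frac{3\Lambda_k^{k-1}}{\kappa_k\zeta_k},
\]
such that the following hold for each $2\le k\le K$.
\begin{itemize}
\item[(i)] Suppose that $\|U\|_\infty\le\Lambda_k$, that $|m_j(U)|\le\zeta_k$ for $j<k$, and that $|m_k(U)|\ge1/2$. Then every polynomial $\pi(x)=\sum_{j<k}\pi_jx^j$ satisfies $\|\pi\|_U\ge\kappa_k|\pi_{k-1}|$ and $\|\pi\|_U\ge\zeta_k|\pi|$.
\item[(ii)] Every solution of the shape flow of order $k$ started in $\cS_k(L_{k-1})$ reaches a point with
\[
m_k(U)>4/\zeta_k^2,\qquad\|U\|_\infty<\Lambda_k\,m_k(U)^{1/k}.
\]
The same holds with $b$ replaced by $-b$, both in the flow and in $m_k$.
\end{itemize}
\end{definition}

\begin{remark}
We do not know whether a generic law with many atoms is admissible. For a continuous law, a vanishing fraction of the neurons could escape ahead of the others, and the exponents might change. The dynamics at times of order $\alpha^2$ also remains open.
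\end{remark}

\appendix

\section{Notations}

\begin{itemize}
\item In Appendices \ref{app:main} and \ref{app:sgd}, we index all quantities by the time $s=t/\alpha$, and a prime denotes $\de/\de s$. With $r=\varphi-\hf$, Eq.~\eqref{eq:DF} gives
\[
\theta_i'=\<r,\nabla F(\theta_i)\>,\qquad R'=-2\alpha G^2,\qquad G^2\equiv\sum_ip_i\|\theta_i'\|^2 .
\]
In particular, the solution is global and $\|r\|\le\|\varphi\|$.
\item A subscript $j$ or $k$ on $r$ or $\hf$ denotes a Hermite coefficient. We set
\[
e_k=\sum_{j\le k}r_j^2,\qquad\delta_k=\Big(\frac{|\varphi_k|}{\alpha|\sigma_k|}\Big)^{1/k},\qquad\chi=\max_i\Big\{\|\<r,\nabla F(\theta_i)\>\|+\|\<r,\nabla^2F(\theta_i)\>\|_{\rm op}\Big\}.
\]
\item Constants $c,C>0$ do not depend on $\alpha,N,d,\eps$, and may change from line to line.
\item It suffices to prove each limit or bound along some subsequence of an arbitrary sequence $\alpha\to\infty$. We extract subsequences without relabeling.
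\end{itemize}

\section{Proof of Proposition \ref{prop:adm}}

In this appendix $b$ is centered but may have zero entries. Let $J$ be its support. Minima, maxima and $\osc U=\max U-\min U$ are taken over $J$. We call $b\ne0$ \emph{irreducible} if $\sum_{i\in J'}p_ib_i\ne0$ for every nonempty proper subset $J'$ of $J$. Among centered vectors with a given support, this excludes finitely many hyperplanes.

\subsection{Technical lemmas}

Fix $k\ge2$. Suppose that $m_j(U)=0$ for $j\le k-2$ and $m_{k-1}(U)\ne0$. Then $(U_i)_{i\in J}$ takes at least $k$ distinct values. Otherwise a monic polynomial of degree $k-1$ would vanish on all of them, which would give $m_{k-1}=0$. Hence $\|\cdot\|_U$ is a norm on polynomials of degree at most $k-1$, and $\pi_U$ depends smoothly on $(b,U)$ near such a point.

We also use the classical fact that all $k-1$ zeros of $\pi_U$ lie in $(\min U,\max U)$. Indeed, let $q$ be the monic polynomial with a simple zero at each sign change of $\pi_U$ in that interval. If $\deg q<k-1$, then $q$ is orthogonal to $\pi_U$. Since $q\pi_U$ has constant sign on the interval, $\pi_U$ then vanishes at all $U_i$ with $i\in J$, which is impossible.

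By orthogonality, the shape flow satisfies
\begin{align}\label{eq:identities}
\frac{\de m_j}{\de\tau}=0\quad(j\le k-1),\qquad\frac{\de m_k}{\de\tau}=k\|\pi_U\|_U^2,\qquad\frac{\de}{\de\tau}\sum_{i\in J}p_iU_i=m_{k-1}.
\end{align}
The solution therefore continues as long as it is bounded.

If $U$ solves the flow for $b$, then $-U$ solves it for $(-1)^kb$. This transformation preserves $m_k$ and changes the sign of $m_{k-1}$. Since we treat both $b$ and $-b$, we may assume $m_{k-1}=1$.

\begin{lemma}\label{lem:spread}
Let $b$ be irreducible. There is $\kappa>0$ such that $\|\pi\|_U\ge\kappa(\osc U)^{k-1}$ whenever $m_j(U)=0$ for $j\le k-2$ and $\pi$ is monic of degree $k-1$.
\end{lemma}

\begin{proof}
The statement is invariant under translations and dilations of $U$, so assume $\min U=0$ and $\max U=1$. Suppose that $\|\pi\|_U\to0$ along a sequence. Since $|\pi|\ge1$, a limit of $\pi/|\pi|$ is a nonzero polynomial that vanishes on a limit configuration $U$. This configuration takes between $2$ and $k-1$ distinct values on $J$. Some polynomial of degree at most $k-2$ equals one at one of these values and zero at the others. The moment conditions then give $\sum_{i\in J'}p_ib_i=0$ for a nonempty proper subset $J'$, a contradiction.
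\end{proof}

Call $i\in J$ \emph{outgoing} if $(-1)^{k-1}b_i<0$. Let $X$ be the minimum of $U_i$ over the outgoing indices, and $Y$ the minimum over the other indices of $J$. At $\min U$, the polynomial $\pi_U$ has sign $(-1)^{k-1}$. An index at the minimum therefore moves left if it is outgoing, and right otherwise.

\begin{lemma}\label{lem:escape}
Let $b$ be irreducible. There is a constant $\Lambda$ such that every maximal solution of \eqref{eq:SF} with $m_j=0$ for $j\le k-2$ and $m_{k-1}=1$ satisfies one of the following.
\begin{itemize}
\item[(a)] We have $X<Y$ from some time on, $X\to-\infty$, $m_k\to\infty$, and $\limsup\|U\|_\infty/m_k^{1/k}\le\Lambda$.
\item[(b)] We have $X>Y$ at all times, the solution is global, and $\min U\to+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
We first show that $\min U$ is unbounded. Suppose it is bounded. The last identity in \eqref{eq:identities} gives $c\tau-C\le\max U\le C(1+\tau)$. The solution is then global, and $m_k=O(\tau^k)$. But Lemma \ref{lem:spread} gives $\de m_k/\de\tau\ge c\tau^{2k-2}$ for large $\tau$. Since $2k-1>k$, this is a contradiction.

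Near any time at which $X=Y$, the difference $Y-X$ is strictly increasing. So either $X<Y$ from some time on, or $X>Y$ always.

In the second case $\min U=Y$ increases, and hence tends to $+\infty$. By the last identity in \eqref{eq:identities}, this takes infinite time. This is (b).

In the first case $\min U=X$ eventually decreases, and hence tends to $-\infty$. The same identity bounds $\max U$ from below. The coordinates outside $J$ are constant, so eventually $\osc U\ge\|U\|_\infty/2$. Moreover $|\de U_i/\de\tau|\le p_*^{-1/2}\|\pi_U\|_U$. Lemma \ref{lem:spread} now gives, almost everywhere from some time on,
\[
\frac{\de m_k}{\de\tau}\ge k\kappa\Big(\frac{\|U\|_\infty}2\Big)^{k-1}\|\pi_U\|_U\ge2^{1-k}\kappa\sqrt{p_*}\,\frac{\de}{\de\tau}\|U\|_\infty^k .
\]
Integrating proves (a).
\end{proof}

\subsection{Construction of the coefficients}

We construct irreducible vectors $b^{(k)}$ with support $I_k$, and nested open neighborhoods $O_k\ni b^{(k)}$ in the space of centered vectors. The conditions of order $k$ in Definition \ref{def:adm} will hold on all of $O_k$, with fixed constants.

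Take $b^{(1)}$ irreducible and close to $b^*$. Let $O_1$ be a small ball around it, inside the prescribed neighborhood, and let $L_1$ bound $1/\sum_ip_ib_i^2$ on $O_1$. Assume now that $b^{(k-1)}$, $O_{k-1}$ and $L_{k-1}$ are given.

\medskip\noindent{\bf Step 1. Adding a slow pair.}
Consider centered vectors $b$ with support $I_k$ whose two new entries have opposite signs. We claim that, if $b$ is close enough to $b^{(k-1)}$ or to $-b^{(k-1)}$, then every solution started in $\cS_k(L_{k-1})$ with $m_{k-1}=1$ satisfies $X<Y$ at some time.

Write $U_i=b_iV_i$, so that
\[
\frac{\de V_i}{\de\tau}=\pi_U(U_i),\qquad\|V(0)\|_\infty\le L_{k-1}.
\]
This system is smooth in $(b,V)$, including where some $b_i$ vanish. If the claim fails, there is a sequence of counterexamples along which $b\to\pm b^{(k-1)}$ and $V(0)$ converges. The solutions converge on compact subintervals of the lifetime of the limit solution. We apply Lemma \ref{lem:escape} to this limit, for which the two new coordinates $U_i$ are identically zero.

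In case (a), there is a time at which $X<\min(Y,0)$. At that time $X<Y$ along the sequence.

In case (b), all zeros of $\pi_U$ tend to $+\infty$, so $(-1)^{k-1}\pi_U(0)\to\infty$. Hence there is a time at which all old coordinates are positive and $(-1)^{k-1}V_i>0$ for both new indices. Along the sequence, at that time, $U_i=b_iV_i$ is negative for the outgoing new index and positive for all other indices of $I_k$. Again $X<Y$. This proves the claim.

Choose an irreducible $b^{(k)}\in O_{k-1}$ of this form, close enough to $b^{(k-1)}$. For both $b^{(k)}$ and $-b^{(k)}$, all these solutions are then in case (a) of Lemma \ref{lem:escape}. Let $\Lambda$ be a constant valid for both.

\medskip\noindent{\bf Step 2. Condition (i).}
Take $b=b^{(k)}$, and suppose that $m_j(U)=0$ for $j<k$ and $|m_k(U)|\ge1/2$. Then $m_k$ is unchanged by translations of $U$, so $\osc U\ge c$. By Lemma \ref{lem:spread}, there is $\kappa_k\in(0,1)$ such that $\|\pi\|_U\ge2\kappa_k|\pi_{k-1}|$ for all such $U$ and all $\pi$ of degree less than $k$. This constant does not involve any bound on $\|U\|_\infty$. We may therefore fix
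\[
\Lambda_k>\max\big\{\Lambda,\ 3/(\kappa_k\sqrt{p_*})\big\}.
\]
Each such $U$ takes at least $k+1$ distinct values on $I_k$. On the compact set where also $\|U\|_\infty\le\Lambda_k$, the form $\|\cdot\|_U^2$ is thus uniformly positive definite on polynomials of degree less than $k$. It depends continuously on $(b,U)$. By compactness, (i) holds for some $\zeta_k\in(0,1)$ and all $b$ near $b^{(k)}$.

\medskip\noindent{\bf Step 3. Condition (ii).}
By Step 1, (ii) holds at $b^{(k)}$. Its target set is open. If $b\to b^{(k)}$, initial conditions in $\cS_k(L_{k-1})$ accumulate only at initial conditions allowed for $b^{(k)}$. Continuous dependence therefore extends (ii) to a neighborhood of $b^{(k)}$. Let $O_k\subset O_{k-1}$ be a neighborhood on which both (i) and (ii) hold.

Finally, shrink $O_K$ so that all entries are nonzero on it. Every vector in $O_K$ is $K$-admissible. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

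The times $t_\alpha$ in the theorem are $o(\alpha^2)$. Fix $\lambda=\lambda_\alpha\to\infty$ with $\lambda\le\log\alpha$ and $\lambda^2t_\alpha\ll\alpha^2$. The main step is the following proposition, which we prove by induction.

\begin{proposition}\label{prop:stage}
Along a subsequence, for each $k\le\ell$ there is a time $s_k$ such that:
\begin{enumerate}
\item $e_k(s_k)=\lambda^2\delta_k^2$, and $\max_i\|\theta_i(s)-\theta_i(0)\|=O(\delta_k)$ for $s\le s_k$;
\item $u(s_k)/\delta_k$ converges to a point of $\cS_{k+1}(L_k)$;
\item $s_1=O(\alpha^{-1}\log\alpha)$, and $s_k=O(T_k/\alpha)$ for $k\ge2$;
\item $\int_0^{s_k}\chi\,\de s\le C\log\alpha$ for large $\alpha$, with $C$ independent of the subsequence.
\end{enumerate}
\end{proposition}

We always stop the dynamics when $\max_i\|\theta_i-\theta_i(0)\|$ reaches $\alpha^{-1/(2K)}$. The estimates below bound this displacement by $O(\alpha^{-1/K})$, so this stopping never occurs.

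\subsection{Technical lemmas}

For $\omega$ near $1$, the map $F$ is $C^\infty$ with values in $L^2$, because derivatives can be placed on the Gaussian density. Mehler's formula gives
\begin{align}\label{eq:mehler}
\<F(\theta),h_j\>=a\,u^j\,c_j(u^2+\omega^2),\qquad c_j(\varrho)=\varrho^{-j/2}\,\E[\sigma(\sqrt\varrho Z)h_j(Z)].
\end{align}
The functions $c_j$ are smooth, and $c_j(1)=\sigma_j$. In particular, $P_{>k}F$ vanishes to order $k+1$ at $u=0$. Its derivatives of order $q\le2$ are therefore $O(|u|^{k+1-q})$ in $L^2$, for $k\ge1$.

\begin{lemma}\label{lem:velocity}
Let $1\le k\le K$, and suppose that $u=\delta U$ with $\delta\to0$ and $U$ bounded. Define
\[
\pi(x)=\sum_{j=1}^kj\sigma_jr_j\,\delta^{j-1}x^{j-1},\qquad H=|r_{k+1}|\delta^k+\delta^{k+1}.
\]
Then
\begin{align}\label{eq:moments}
\hf_j=\alpha\sigma_j\delta^j\big(m_j(U)+o(1)\big)\quad(1\le j\le k),\qquad\|P_{>k}\hf\|\le C\alpha\delta^{k+1}.
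\end{align}
If in addition $\|\pi\|_U\ge c|\pi|$, then
\begin{align}\label{eq:velocity}
|r_0|+|\pi|\le C(G+H),\qquad u_i'=b_i\pi(U_i)+o(G)+O(H),\qquad\chi\le C(G+H)/\delta .
\end{align}
If furthermore $H=o(|r_0|+|\pi|)$, then
\begin{align}\label{eq:dominant}
G\asymp|r_0|+|\pi|,\qquad G\ge(1-o(1))\|\pi\|_U,\qquad e_k'=-(2+o(1))\alpha G^2 .
\end{align}
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:moments} follows from \eqref{eq:mehler}. Put $g_i=\<P_{\le k}r,\nabla F(\theta_i)\>$ and $Q=|r_0|+|\pi|$. We have $\theta_i'=g_i+O(H)$. Since $\sigma_j\ne0$, we also have $|r_j|\delta^{j-1}\le C|\pi|$ for $1\le j\le k$. Differentiating \eqref{eq:mehler} in $(a,u,\omega)$ gives
\[
g_i=\big(\sigma_0r_0+o(Q),\ \ b_i\pi(U_i)+o(Q),\ \ O(Q)\big).
\]
Consequently
\[
\sigma_0^2r_0^2+\|\pi\|_U^2-o(Q^2)\le\sum_ip_i\|g_i\|^2\le CQ^2 .
\]
If $\|\pi\|_U\ge c|\pi|$, the middle term is of order $Q^2$. This proves the first two claims of \eqref{eq:velocity}.

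Differentiating \eqref{eq:mehler} twice, the degrees $j\le k$ contribute at most $CQ/\delta$ to $\chi$, and the higher degrees at most $CH/\delta$. This proves the third claim.

If $H=o(Q)$, then $\theta_i'=g_i+o(Q)$. Eq.~\eqref{eq:dominant} follows, since $e_k'=-2\alpha\sum_ip_i\<g_i,\theta_i'\>$.
\end{proof}

\begin{lemma}\label{lem:energy}
Suppose that $e_k(s_k)=\lambda^2\delta_k^2$. Let $s\ge s_k$ and $\rho\ge\delta_k$, and assume that $\|u\|_\infty\le\rho$ at times $s_k$ and $s$. Then
\[
e_k(s)+2\alpha\int_{s_k}^sG^2\le C\big(\lambda^2\delta_k^2+|\varphi_{k+1}|\,\alpha\rho^{k+1}+\alpha^2\rho^{2k+2}\big).
\]
In particular, for $\rho=O(\delta_k)$ the right side is $O(\lambda^2\delta_k^2+|\varphi_{k+1}|\delta_k)$.
\end{lemma}

\begin{proof}
At both times,
\[
\|P_{>k}r\|^2=\|P_{>k}\varphi\|^2+O\big(|\varphi_{k+1}|\alpha\rho^{k+1}+\alpha\rho^{k+2}+\alpha^2\rho^{2k+2}\big).
\]
The second error is bounded by a multiple of the third, because $\alpha\rho^k\ge c$. Now integrate $R'=-2\alpha G^2$, using $R=e_k+\|P_{>k}r\|^2$.
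\end{proof}

\subsection{The kernel phase}

We prove Proposition \ref{prop:stage} for $k=1$. Run the dynamics until $\sqrt{e_1}=\lambda\delta_1$ or the displacement reaches $M/\alpha$, where $M$ is a large constant. Apply Lemma \ref{lem:velocity} with $\delta=\delta_1$. Here $\pi=\sigma_1r_1$ is a constant polynomial, and $H=O(\delta_1)=o(\sqrt{e_1})$. Thus
\begin{align}\label{eq:kernelphase}
G\asymp\sqrt{e_1},\qquad(\sqrt{e_1})'\le-c\alpha G,\qquad e_1(s)\le e_1(0)\exp(-c\alpha s).
\end{align}
For large $\alpha$, these constants do not depend on $M$. Hence $\int G\le C/\alpha$, and the second stopping condition does not occur if $M$ is large. The first occurs at a time $s_1=O(\alpha^{-1}\log\alpha)$.

Integrating \eqref{eq:velocity} gives $u_i(s_1)=b_iV+o(\delta_1)$, with $V=\int_0^{s_1}\sigma_1r_1\,\de s$. At time $s_1$ we have $\hf_1\to\varphi_1$, so $|m_1(u/\delta_1)|\to1$. Therefore $|V|/\delta_1\to1/\sum_ip_ib_i^2\le L_1$. This gives item 2. Item 4 holds because $\chi$ is bounded.

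\subsection{Leaving a plateau}\label{sec:leave}

Let $2\le k\le\ell$, and assume Proposition \ref{prop:stage} for $k-1$. In this subsection, set
\[
\delta=\delta_{k-1},\qquad\varsigma={\rm sign}(\sigma_k\varphi_k),\qquad T=\frac1{k|\sigma_k\varphi_k|\delta^{k-2}},\qquad U^\alpha(\tau)=\frac{u(s_{k-1}+T\tau)}\delta .
\]
Let $\bar U$ be the shape flow of order $k$ for the vector $\varsigma b$, started at $\lim U^\alpha(0)\in\cS_k(L_{k-1})$. We keep defining $m_j$ with $b$. By Definition \ref{def:adm}(ii), there are $\tau_1<\tau_2$ such that, on $[\tau_1,\tau_2]$,
\begin{align}\label{eq:target}
\varsigma m_k(\bar U)>4/\zeta_k^2,\qquad\|\bar U\|_\infty<\Lambda_k\big(\varsigma m_k(\bar U)\big)^{1/k}.
\end{align}

\begin{lemma}\label{lem:limit}
We have $U^\alpha\to\bar U$ uniformly on $[0,\tau_2]$. On the corresponding interval of times $s$, we have $\int G\,\de s=O(\delta)$ and $\int\chi\,\de s=O(1)$. There is $\tau^\circ\in[\tau_1,\tau_2]$ at which $r_j=O(\delta)$ for all $j<k$.
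\end{lemma}

\begin{proof}
Stop at $\tau_2$, or earlier if $\|U^\alpha\|_\infty$ reaches $1+\max_{[0,\tau_2]}\|\bar U\|_\infty$. Up to that time, Lemma \ref{lem:energy} gives $e_{k-1}=O(\delta)$ and $\int G^2\de s=O(\delta/\alpha)=O(\delta^k)$. Equivalently,
\begin{align}\label{eq:L2}
\int\big(G/\delta^{k-1}\big)^2\,\de\tau=O(1).
\end{align}
Hence $\int G\,\de s=O(\delta)$, and $\de U^\alpha/\de\tau$ is bounded in $L^2(\de\tau)$. The stopped paths converge uniformly, along a subsequence, to a path $U$.

Since $\hf_j\to\varphi_j$ for $j<k$, Eq.~\eqref{eq:moments} gives $m_j(U)=0$ for $j\le k-2$, and shows that $m_{k-1}(U)$ is constant and equal to $\pm1$. Thus $U(\tau)$ takes at least $k$ distinct values for each $\tau$. By compactness, $\|\cdot\|_{U^\alpha}\ge c|\cdot|$ on polynomials of degree less than $k$, and \eqref{eq:velocity} applies. With \eqref{eq:L2} and $H=O(\delta^k)$, it shows that $(|r_0|+|\pi|)/\delta^{k-1}$ is bounded in $L^2(\de\tau)$, and that $\int\chi\,\de s=O(1)$.

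The leading coefficient of $\varsigma T\pi/\delta$ tends to one, because $r_k\to\varphi_k$. Take weak limits of the other coefficients. We obtain
\[
\frac{\de U_i}{\de\tau}=\varsigma b_i\,\pi_\tau(U_i),
\]
with $\pi_\tau$ monic of degree $k-1$. Since $m_1,\dots,m_{k-1}$ are constant, $\pi_\tau$ is orthogonal to all polynomials of lower degree for almost every $\tau$. Therefore $\pi_\tau=\pi_U$, and $U=\bar U$ up to the limit of the stopping times. In particular, early stopping does not occur for large $\alpha$.

Finally, the $L^2$ bound gives $\tau^\circ\in[\tau_1,\tau_2]$ at which $|r_0|+|\pi|=O(\delta^{k-1})$. There $r_j=O(\delta)$ for $j<k$.
\end{proof}

\subsection{Fitting the next component}\label{sec:fit}

Let $s^\circ=s_{k-1}+T\tau^\circ$. From this time on we use a moving scale, defined by
\[
\delta(s)^k=\frac{|\varphi_k|-\sqrt{e_k(s)}}{\alpha|\sigma_k|},\qquad U(s)=\frac{u(s)}{\delta(s)} .
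\]
At time $s^\circ$, Lemma \ref{lem:limit} and Eq.~\eqref{eq:moments} give
\[
\sqrt{e_k}=|\varphi_k|-\alpha|\sigma_k|\delta_{k-1}^k\big(\varsigma m_k(\bar U(\tau^\circ))+o(1)\big)+O(\delta_{k-1}^2).
\]
Since $\alpha\delta_{k-1}^k\asymp\delta_{k-1}$, the last error is negligible. By \eqref{eq:target}, the following inequalities hold strictly at $s^\circ$:
\begin{align}\label{eq:boot}
\delta^k\ge(4/\zeta_k^2)\,\delta_{k-1}^k,\qquad\|U\|_\infty\le\Lambda_k,\qquad\sqrt{e_k}\ge\lambda\delta_k .
\end{align}
Let $s_k$ be the first later time at which one of them becomes an equality. We work on $[s^\circ,s_k]$, where also $\delta\le\delta_k$.

\medskip\noindent{\bf Step 1. Condition (i) applies.}
We have $|\hf_k|\ge|\varphi_k|-\sqrt{e_k}=\alpha|\sigma_k|\delta^k$. By \eqref{eq:moments}, $|m_k(U)|\ge1-o(1)$. For $1\le j<k$,
\[
r_j^2\le e_k-r_k^2\le\varphi_k^2-r_k^2\le2|\varphi_k\hf_k|\le C\alpha\delta^k .
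\]
Since $|\hf_j|\le|\varphi_j|+|r_j|$, it follows that
\[
|m_j(U)|\le(\delta_j/\delta)^j+C(\alpha\delta^{k-2})^{-1/2}+o(1).
\]
The second term tends to zero, because $\delta\ge\delta_{k-1}$. The first tends to zero for $j\le k-2$, and is at most $\zeta_k/2$ for $j=k-1$. Thus Definition \ref{def:adm}(i) applies to $U$.

\medskip\noindent{\bf Step 2. A lower bound on the gradient.}
In the notation of Lemma \ref{lem:velocity}, $|r_0|+|\pi|\ge c\delta^{k-1}\sqrt{e_k}\ge c\lambda\delta^k$, while $H=O(\delta^k)$. So \eqref{eq:dominant} holds. We claim that
\begin{align}\label{eq:PL}
G\ge\tfrac12k\kappa_k|\sigma_k|\,\delta^{k-1}\sqrt{e_k}.
\end{align}
If $|r_k|\ge\frac34\sqrt{e_k}$, this follows from $\|\pi\|_U\ge\kappa_k|\pi_{k-1}|$. Otherwise $|r_j|\ge c\sqrt{e_k}$ for some $j<k$. Then $G\ge c\delta^{k-2}\sqrt{e_k}$, which is stronger for large $\alpha$.

\medskip\noindent{\bf Step 3. The length of the path.}
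We turn the gradient bound into a length bound, as in {\L}ojasiewicz's argument. By \eqref{eq:dominant} and \eqref{eq:PL},
\begin{align}\label{eq:length}
k\delta^{k-1}\delta'=\frac{(1+o(1))G^2}{|\sigma_k|\sqrt{e_k}},\qquad\text{and hence}\qquad\delta'\ge\frac{\kappa_k}3\,G .
\end{align}
So $\delta$ increases, and $\|\theta_i'\|\le p_*^{-1/2}G\le\Lambda_k\delta'$. The first two inequalities in \eqref{eq:boot} therefore remain strict, and the displacement is $O(\delta_k)$. Only the third inequality can become an equality.

\medskip\noindent{\bf Step 4. The duration.}
While $\sqrt{e_k}\ge|\varphi_k|/2$, Eqs.~\eqref{eq:PL} and \eqref{eq:length} give $\delta'\ge c\delta^{k-1}$. This period lasts $O(\log\alpha)$ if $k=2$, and $O(\delta_{k-1}^{2-k})$ if $k\ge3$. Next, for any fixed $\eta'\in(0,1)$, once $e_k\le(1-\eta')\varphi_k^2$ we have $\delta\ge c\delta_k$, so that
\begin{align}\label{eq:fast}
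e_k'\le-c\,\alpha\delta_k^{2k-2}e_k\le-c\,\alpha^{-1+2/k}e_k .
\end{align}
The value $\lambda^2\delta_k^2$ is reached after a further time $O(\alpha^{1-2/k}\log\alpha)$. These durations, as well as $s^\circ$, are $O(T_k/\alpha)$. This proves items 1 and 3.

\medskip\noindent{\bf Step 5. The final configuration.}
By condition (i) and \eqref{eq:dominant},
\[
|\pi(U_i)|\le\Lambda_k^{k-1}|\pi|\le(1+o(1))\Lambda_k^{k-1}G/\zeta_k .
\]
Recall that $b_i\ne0$ is fixed. Eqs.~\eqref{eq:velocity} and \eqref{eq:length} then give $|u_i'|\le(L_k+o(1))|b_i|\delta'$. Since $u(s^\circ)=O(\delta_{k-1})=o(\delta_k)$, we obtain $|u_i(s_k)|\le(L_k+o(1))|b_i|\delta_k$.

At time $s_k$ we have $\hf_j\to\varphi_j$ for $j\le k$. By \eqref{eq:moments}, every limit point of $u(s_k)/\delta_k$ lies in $\cS_{k+1}(L_k)$. This is item 2.

Finally, $\chi\le CG/\delta\le C\delta'/\delta$, with a constant that does not depend on the subsequence. Its integral is at most $C\log\alpha$. With Lemma \ref{lem:limit}, this gives item 4 and completes the proof of Proposition \ref{prop:stage}. \qed

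\subsection{The length of the plateaus}

Let $k\le\ell$, and let $S=t_\alpha/\alpha$ satisfy $s_k\le S\ll T_k^+/\alpha$.

Suppose first that $k\ge2$ or $\varphi_{k+1}=0$. As long as $\int_{s_k}^sG\le\delta_k$, we have $\|u\|_\infty=O(\delta_k)$. For such $s\le S$, Lemma \ref{lem:energy} and the Cauchy--Schwarz inequality give
\begin{align}\label{eq:plateau}
\Big(\int_{s_k}^sG\Big)^2\le\frac{CS}\alpha\big(\lambda^2\delta_k^2+|\varphi_{k+1}|\delta_k\big)=o(\delta_k^2).
\end{align}
Here we used $\lambda^2S\ll\alpha$, and also $S\ll\alpha^{1-1/k}\asymp\alpha\delta_k$ when $\varphi_{k+1}\ne0$. By continuity, \eqref{eq:plateau} holds up to time $S$. Thus $e_k(S)\to0$ and $\|P_{>k}\hf\|=O(\delta_k)$ at time $S$.

Suppose next that $k=1$ and $\varphi_2\ne0$. Let $\rho(s)=C(\delta_1+\int_{s_1}^sG)$, with $C\ge1$ large enough that $\|u\|_\infty\le\rho$. While $\rho\le\alpha^{-2/3}$, Lemma \ref{lem:energy} gives $\int_{s_1}^s(\rho')^2\le C\rho(s)^2$. By Cauchy--Schwarz, each doubling of $\rho$ takes time at least $c$. Since $S\ll\log\alpha$, we get $\rho(S)=\alpha^{-1+o(1)}$. Again $e_1(S)\to0$, and $\|P_{>1}\hf\|\le C\alpha\rho^2\to0$.

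\begin{proof}[Proof of Theorem \ref{thm:main}]
For $k\ge2$, the condition $t\gg T_k$ implies $t/\alpha\ge s_k$, and (A) follows from the two cases above. For $k=1$, the remaining case $t/\alpha<s_1$ is covered by \eqref{eq:kernelphase} and \eqref{eq:moments}.

For (B), the set in question is an interval because $R$ is nonincreasing. Its location follows from (A). On $[s^\circ,s_k]$ we have $R=e_k+\|P_{>k}\varphi\|^2+o(1)$, and $e_k$ decreases from $\varphi_k^2-o(1)$ to $o(1)$. The interval therefore lies in this period. By \eqref{eq:fast}, its length is $O(\alpha^{1-2/k})$ in the variable $s$.

Since $K\ge2$, either $\ell\ge2$ or $\varphi_{\ell+1}=0$. So (C) follows from Proposition \ref{prop:stage} and \eqref{eq:plateau}.
\end{proof}

\section{Proof of Theorem \ref{thm:sgd}}\label{app:sgd}

Let $S=t_\alpha/\alpha$, so that $S\le\alpha$ for large $\alpha$. Let $h=\eps/\alpha$.

\subsection{Bound on the one-neuron Hessian}

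\begin{lemma}\label{lem:chi}
There is a constant $C_1$ such that $\int_0^S\chi\,\de s\le C_1\log\alpha$ for large $\alpha$.
\end{lemma}

\begin{proof}
By Proposition \ref{prop:stage}, it remains to treat $[s_\ell,S]$. By \eqref{eq:plateau}, on this interval $u/\delta_\ell$ converges uniformly to a point of $\cS_{\ell+1}(L_\ell)$, which takes at least $\ell+1$ distinct values. So \eqref{eq:velocity} applies with $k=\ell$ and $\delta=\delta_\ell$, and gives
\[
\int_{s_\ell}^S\chi\,\de s\le o(1)+CS\big(\delta_\ell^{\ell-1}\sup|r_{\ell+1}|+\delta_\ell^\ell\big).
\]
If $\varphi_{\ell+1}\ne0$, then $\ell=K\ge2$ and $S\ll\delta_\ell^{1-\ell}$. Otherwise $r_{\ell+1}=-\hf_{\ell+1}=O(\delta_\ell)$ and $S\ll\alpha\asymp\delta_\ell^{-\ell}$. In both cases the integral is $o(1)$.
\end{proof}

\subsection{Reference trajectories}

Let $i(n)$ be the index of the atom drawn for neuron $n$. Let $\xi_n$ be the normalized projection of $w_n^0$ onto $v^\perp$. Define
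\[
\bar\theta_n(s)=\big(a_{i(n)}(s),\ u_{i(n)}(s)\,v+\omega_{i(n)}(s)\,\xi_n\big),\qquad\Gamma_s(\theta)=\E_x\big[r(s)(\<v,x\>)\,\sigma_\star(x;\theta)\big].
\]
Writing $w_\perp$ for the projection of $w$ onto $v^\perp$, we have $\Gamma_s(a,w)=\<r(s),F(a,\<v,w\>,\|w_\perp\|)\>$. Since $\omega_i\to1$, this gives
\[
\bar\theta_n'=\nabla\Gamma_s(\bar\theta_n),\qquad\|\nabla^2\Gamma_s(\bar\theta_n)\|_{\rm op}\le2\chi(s).
\]
Below, functions of $x$ are measured in the Gaussian $L^2$ norm on $\R^d$, and $\hf(s)$ is identified with $x\mapsto\hf(s)(\<v,x\>)$. For bounded $a$, the first three derivatives of $\theta\mapsto\sigma_\star(\cdot;\theta)$ have operator norms bounded independently of $d$, by A1. In particular $\|\bar\theta_n'\|\le C$ and $\|\bar\theta_n''\|\le C\alpha$, and $\chi$ is $C\alpha$-Lipschitz.

Set $\gamma=\alpha^{-8C_1-10}$. For $C_0$ large enough, we claim that with probability tending to one
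\begin{align}\label{eq:good}
\max_n\|\theta_n^0-\bar\theta_n(0)\|\le\gamma,\qquad\sup_{s\le S}\big\|\hf_{\alpha,N}(\cdot;\bar\theta(s))-\hf(s)\big\|\le\gamma .
\end{align}
The first quantity is $O(\sqrt{\log N/d})$, by Gaussian concentration and a union bound.

For the second, $\hf_{\alpha,N}(\cdot;\bar\theta(s))$ is an average of $N$ i.i.d.\ functions bounded by $C\alpha$. Its variance is at most $C\alpha^2/N$. Its mean is obtained from $\hf(s)$ by replacing $Z$ with $g_1\|x_\perp\|/\|g\|$, where $g\sim{\sf N}(0,I_{d-1})$. Since $\sigma$ is Lipschitz, this changes the function by at most $C\alpha/\sqrt d$ in norm. Both functions in \eqref{eq:good} are $C\alpha$-Lipschitz in $s$. Chebyshev's inequality on a grid of $C\alpha^2/\gamma$ times bounds the failure probability by $C\alpha^4/(N\gamma^3)$. This proves the claim.

\subsection{Bound between SGD and the reference trajectories}

Let $\Delta_n^l=\theta_n^l-\bar\theta_n(lh)$, and stop at the first step at which $\max_n\|\Delta_n^l\|>\sqrt\gamma$. Let $M_n^l$ be the martingale part of the stopped iterates.

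Before stopping, the $a_n^l$ are bounded, so $|y_l-\hf_{\alpha,N}(x_l;\theta^l)|\le C\alpha$. The increments of $M_n$ are therefore conditionally sub-Gaussian with parameter $C\alpha h$. We use \cite[Lemma A.1]{MMN18}, which is restated in \cite{MMM19}: a martingale in $\R^D$, started at zero and with conditionally $L$-sub-Gaussian increments, has norm at most $2L\sqrt q(\sqrt D+z)$ during its first $q$ steps, with probability at least $1-e^{-z^2}$. Take $q\le\alpha/h$ and $z^2=2\log N\le2d$. With probability at least $1-1/N$,
\[
\max_{n,l}\|M_n^l\|\le C\alpha^{3/2}\sqrt{hd}\le\gamma,
\]
provided $C_0$ is large enough. We work on this event and on \eqref{eq:good}.

Equip $(\R^{d+1})^N$ with the norm $\|\Delta\|_{\rm av}^2=N^{-1}\sum_n\|\Delta_n\|^2$. At step $l$, define
\[
\mathcal J\Delta=\frac1N\sum_n\<\nabla\sigma_\star(\cdot;\bar\theta_n(lh)),\Delta_n\>,\qquad(\mathcal D\Delta)_n=\nabla^2\Gamma_{lh}(\bar\theta_n(lh))\,\Delta_n .
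\]
We have $\|(\mathcal J^*\mathcal J\Delta)_n\|\le C\|\Delta\|_{\rm av}$ for each $n$. Before stopping, Taylor's formula and \eqref{eq:good} give
\begin{align}\label{eq:output}
\hf_{\alpha,N}(\cdot;\theta^l)-\hf(lh)=\alpha\mathcal J\Delta^l+O(\alpha\gamma).
\end{align}
The conditional mean of $\theta_n^{l+1}-\theta_n^l$ is
\[
h\nabla\Gamma_{lh}(\theta_n^l)-h\big\<\hf_{\alpha,N}(\cdot;\theta^l)-\hf(lh),\ \nabla\sigma_\star(\cdot;\theta_n^l)\big\>,
\]
while the increment of $\bar\theta_n$ is $h\nabla\Gamma_{lh}(\bar\theta_n(lh))+O(\alpha h^2)$. Put $W^l=\Delta^l-M^l$, and take $C_0$ large enough that $h\le\gamma$. Expanding around $\bar\theta_n(lh)$, we obtain
\begin{align}\label{eq:recursion}
W^{l+1}=(I+h\mathcal D-h\alpha\mathcal J^*\mathcal J)\,W^l+E^l,\qquad\max_n\|E_n^l\|\le Ch\alpha\gamma .
\end{align}
The operator $\mathcal J^*\mathcal J$ is positive semidefinite and bounded, and $h\alpha\to0$. Hence $I-h\alpha\mathcal J^*\mathcal J$ has norm at most one. By Lemma \ref{lem:chi} and the Lipschitz bound on $\chi$,
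\[
\prod_{l<S/h}\big(1+2h\chi(lh)\big)\le A\equiv2\alpha^{2C_1}.
\]
Iterating \eqref{eq:recursion} in the averaged norm gives $\|W^l\|_{\rm av}\le CA\alpha^2\gamma$. Now iterate \eqref{eq:recursion} for a single neuron, treating $h\alpha(\mathcal J^*\mathcal JW^l)_n$ as a source term. This gives
\[
\max_n\|\Delta_n^l\|\le CA^2\alpha^4\gamma\le\frac C\alpha\sqrt\gamma ,
\]
up to and including the stopping step. For large $\alpha$, stopping therefore does not occur by step $S/h$.

By \eqref{eq:output}, the two predictors differ by at most $C\alpha\sqrt\gamma\le1/\alpha$. The bound on the displacement follows from Theorem \ref{thm:main}(C). \qed

\end{document}
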